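# How Well Can an Oracle Orient the One-Inclusion Graph?

Claude

*Autonomous unpublished manuscript*

## Abstract

The one-inclusion graph algorithm has the smallest possible worst-case leave-one-out error on every set of $m$ points. Daskalakis and Golowich showed that, for VC classes, an oracle answering "yes" or "no" suffices to orient this graph slightly better than at random. We ask how close to the *optimal* orientation one can get with a given number of oracle calls.

For one-inclusion forests, whose optimal error is at most $1/m$, we determine the trade-off up to factors polylogarithmic in $m$: with $q\ge Cm^3$ calls, the best error is
$$\tilde\Theta\Big(\frac1m+\frac1{\sqrt m\,\log q}\Big).$$
The upper bound uses only the yes/no oracle and extends to graphs excluding a fixed minor. The lower bound holds even with a full ERM oracle. More generally, a polynomial budget of ERM calls can force the error up to nearly the square root of the optimum. For arbitrary one-inclusion graphs, a constant-factor approximation takes $\exp(\tilde\Theta(\sqrt m))$ calls.

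## 1 Introduction

Fix a concept class $\mathcal H$ and $m$ points. A learner sees the labels of all but one point and must predict the last. Its strategies correspond to orientations of the *one-inclusion graph*, whose vertices are the labelings realized by $\mathcal H$ and whose edges join labelings that differ at one point. The out-degree of the true labeling is the number of leave-one-out mistakes. The one-inclusion graph algorithm [HLW94] uses an orientation with the smallest maximum out-degree.

This graph may have $2^m$ vertices. Daskalakis and Golowich [DG24] explore it by random walks, using a *weak consistency oracle* that only reports whether a labeled sample is realizable. When the VC dimension is small compared to $m$, polynomially many calls give out-degree $m/2-\Omega(1/\log m)$. They then boost this weak learner on a larger sample. This yields a PAC learner, but leaves aside a question about the graph itself: *how good an orientation can be computed with $q$ oracle calls?*

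**Motivation.** The one-inclusion graph algorithm is optimal for each unlabeled dataset separately, which ERM is not. This property underlies its use in instance-optimal learning [DP26a]. The optimal out-degree can be far below the VC dimension, and then a guarantee in terms of VC dimension says little. We would like to know whether dataset-by-dataset optimality survives when the class is available only through an oracle.

### 1.1 Overview of results

We count expected leave-one-out mistakes; dividing by $m$ gives the error. The number of calls is per prediction. Let $\mathrm{opt}$ be the optimal out-degree. First we consider forests, where $\mathrm{opt}\le1$.

- With $O(m^3)$ weak consistency calls, a deterministic learner makes $O(\sqrt m)$ mistakes. With a larger budget $q$, a randomized learner makes $\tilde O(1+\sqrt m/\log q)$. The same holds for planar graphs and other sparse graphs (Theorem 3.1).
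- Every learner making $q$ calls to a strong ERM oracle makes $\Omega(\sqrt m/(\log q+\log^2m))$ mistakes on some forest (Theorem 3.2).

We then turn to arbitrary one-inclusion graphs.

- For each $\mu$ up to a constant fraction of $m$, a learner making polynomially many ERM calls makes $\Omega(\sqrt{\mu m}/\log^2m)$ mistakes on some graph with $\mathrm{opt}\le\mu$ (Theorem 3.2).
- With $\exp(O(\sqrt m\log^{3/2}m))$ weak consistency calls, one can make $O(\mathrm{opt})$ mistakes on every graph. The factor is $2+\epsilon$ if $\mathrm{opt}$ is known (Theorem 4.1). Any constant factor requires $\exp(\Omega(\sqrt m))$ ERM calls.

**Techniques.** The $\sqrt m$ mistake bound comes from the geometry of the hypercube. For the upper bound, we orient the part of the graph lying on two consecutive spheres around a random center, and let the centers vote on each edge. Larger spheres give fewer mistakes. To orient a sphere without reading all of it, we use nested races between random walks.

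For the lower bound, we find a subgraph of the hypercube with degree nearly $\sqrt m$ whose small balls are induced trees. We prune one ball at random so that its center is hard to locate. We then add isolated vertices so that every ERM call has a solution near the labeling it asks about.

**Related work: learning with oracles.** Weak prediction from a consistency oracle goes back to [HW95]. For total classes of VC dimension $d$, the whole graph can be listed with $O(m^{d+1})$ calls [AHR25].

Two recent lower bounds for ERM oracles are close in spirit. Wu [Wu26] proves that polynomially many calls cannot match the halving algorithm in transductive *online* learning. Dughmi and Pour [DP26b] prove a barrier for distribution-fixed learning. In both settings many labels are hidden, whereas our learner sees all labels but one. Both papers blunt the oracle with a fixed family of extra hypotheses, as we do.

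**Related work: orientations and tools.** Peeling gives a $(2+\epsilon)$-approximate orientation in logarithmically many distributed rounds [BE10], but simulating it may read the entire graph. Mitrović, Rubinfeld and Singhal [MRS25] obtain out-degree $\lambda$ in $N$-vertex forests of degree $\Delta$ with $\Delta N^{1-\log_\Delta\lambda+o(1)}$ probes.

Our vote over centers at radius two is an algorithmic version of Chung's counting argument for even cycles in the hypercube [Chu92]. The races use capped multiplicative weights [BHK09] and a weighted form of Hayes's spectral bound [Hay06]. The count of their rounds resembles that for adaptive annealing [ŠVV09]. Nested dead-end trees were used to defeat classical exploration in [Has21, GHV21], and our pruned trees are a random version of that idea.

**Open questions.** We do not determine the trade-off for graphs that are not sparse. Can polynomially many calls always achieve $\tilde O(\sqrt{\mathrm{opt}\cdot m})$ mistakes? It would also be interesting to find the trade-off in the multiclass setting.

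### 1.2 Broader perspectives

Our problem can be read as filling in one masked symbol of a valid string, given a verifier for validity. Even if almost every symbol can be recovered in principle, recovering it may take stretched-exponentially many calls to the verifier.

This does not conflict with PAC guarantees, because the classes in our ERM lower bound have VC dimension $m-O(\log m)$. For learners that only ask whether complete labelings are realizable, as the weak learner of [DG24] does, the forest lower bound already holds at VC dimension $O(\log^2q)$. See the end of Appendix E.

## 2 Preliminaries

Throughout, $m\ge4$, and $\tilde O,\tilde\Theta$ hide factors polylogarithmic in $m$. Let $\mathcal H$ be a total or partial binary concept class and let $X=(x_1,\dots,x_m)$. Write $W=\mathcal H|_X\subseteq\{0,1\}^m$ for the set of realizable labelings of $X$.

### 2.1 Transductive learning

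A learner receives $X$, an index $i$, and the labels $y_{-i}$ of some $y\in W$. It outputs a prediction $\hat y_i$. Its number of *mistakes* on $y$ is $\sum_i\Pr[\hat y_i\ne y_i]$. A *$q$-query learner* accesses $\mathcal H$ only through an oracle and makes at most $q$ calls in every execution. Other computation is free.

### 2.2 Oracles

A *weak consistency oracle* reports whether a labeled sample is realizable by $\mathcal H$. One call decides whether a given string lies in $W$, and our algorithms use it in no other way.

A *strong ERM oracle* takes a labeled sample, possibly with repeated points and conflicting labels, and returns a concept making the fewest errors on it. One such call implements a weak consistency call. A learner must work with every valid oracle.

### 2.3 The one-inclusion graph

Let $G_m$ be the hypercube graph on $\{0,1\}^m$. The one-inclusion graph $G(W)$ is its subgraph induced by $W$.

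An orientation *charges* each edge to one endpoint, and the out-degree of a vertex is the number of edges charged to it. A random orientation is described by the probabilities $\theta(v,u)$ that $uv$ is charged to $v$, where $\theta(v,u)+\theta(u,v)=1$. Define
$$\mathrm{opt}(G)=\min_\theta\max_v\sum_{u\sim v}\theta(v,u).$$
This quantity does not increase on passing to a subgraph. It is at most $1$ for a forest, and at least $1/2$ if $G$ has an edge.

The learner's input specifies an edge of $G_m$. If only one endpoint lies in $W$, the learner predicts according to that endpoint. Otherwise it charges the edge to one endpoint and predicts according to the other. Its number of mistakes on $y$ is then the expected out-degree of $y$.

**Definition 2.1 (Sparse graphs).** A graph $G$ is *$\nu$-sparse* if $\mathrm{opt}(G)\le\nu$, and $\mathrm{opt}(F)\le\nu$ for every simple graph $F$ whose subdivision is a subgraph of $G$. Here the subdivision replaces each edge by a path of length two.

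Forests are $1$-sparse, planar graphs are $3$-sparse, and graphs excluding a fixed minor are $O(1)$-sparse.

## 3 Orienting sparse one-inclusion graphs with an oracle

**Theorem 3.1 (Upper bound).** Let $\nu\ge1$ and $2\le R\le m/2$ be integers. There is a learner that makes $\exp(O(\sqrt R\log^2m))$ weak consistency calls and, whenever $G(W)$ is $\nu$-sparse, makes $O(\nu^3\sqrt{m/R})$ mistakes on every $y\in W$. For $R=2$, a deterministic learner achieves this with $O(m^3)$ calls.

**Theorem 3.2 (Lower bound).** There are constants $c,m_0>0$ with the following property. Let $\mu,q\ge1$ and $m\ge m_0\mu$ be integers, and let $X=(1,\dots,m)$. For every $q$-query learner there are a total class $\mathcal H\subseteq\{0,1\}^m$, a strong ERM oracle for it, and $y\in\mathcal H$, such that $\mathrm{opt}(G(\mathcal H))\le\mu$ and the learner makes at least
$$\frac{c\sqrt{\mu m}}{\log q+\log^2m}$$
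mistakes on $y$. When $\mu=1$, the graph $G(\mathcal H)$ is a forest.

**Corollary 3.3 (The trade-off).** There is a constant $C$ such that, for all $q\ge Cm^3$ and either oracle, the minimax number of mistakes of $q$-query learners on one-inclusion forests is $\tilde\Theta(1+\sqrt m/\log q)$.

*Proof.* For the upper bound, take $R$ of order $\min\{m,\log^2q/\log^4m\}$, or use the deterministic learner if this is below $2$. The lower bound follows from Theorem 3.2 and the fact that a single edge forces $1/2$ a mistake. ∎

To see the idea of Theorem 3.1, fix a center $z\in\{0,1\}^m$. Consider the edges between vertices at distance $R$ from $z$ (outer) and distance $R-1$ (inner). Sparsity lets the inner vertices take all but one edge from each outer vertex, while taking only $O(1)$ edges each.

Now let $z$ be random and put $\pi=R/m$. Among any $\ell\lesssim1/\pi$ edges at an outer vertex, two lead inward with probability about $\ell^2\pi^2$, and then one of them is taken. On the other hand, a vertex is inner only about $\pi$ times as often as it is outer. These two estimates balance at out-degree $\pi^{-1/2}$. Appendix C gives the details.

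### 3.1 Orienting by races

Reading both spheres could cost about $m^R$ calls, which is too many to match the lower bound. The following subroutine takes a square root of the exponent, up to logarithmic factors.

**Proposition 3.4 (Race guarantee).** Fix $\epsilon\in(0,1]$, and let $\lambda\ge1$ and $m\le N\le2^m$. Let $G$ have at most $N$ vertices and maximum degree at most $m$.

1. The charge that Algorithm 1 gives to any one edge can be computed from the neighbor lists of $\exp(O_\epsilon(\sqrt{\log N}\log^{3/2}m))$ adaptively chosen vertices.
2. If $\lambda\ge(2+\epsilon)\,\mathrm{opt}(G)$, then with probability at least $1-\epsilon2^{-4m}$ every out-degree is less than $\lambda$.

Call $v$ *heavy* if $\deg v\ge\lambda$, and *light* otherwise. For heavy $v$, let $\mathcal P_v$ be the set of distributions on its neighbors with every probability at most $1/\lambda$.

In round $k$, a walk at a heavy vertex $v$ moves according to some $P_k(v,\cdot)\in\mathcal P_v$. At a light vertex it moves to each neighbor $u$ with probability $P_k(v,u)=1/\lambda$, and stops with the remaining probability. Put
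$$\gamma=\frac{\epsilon^2}{36},\qquad a_k(v,u)=\frac12\ln\frac{P_k(u,v)}{P_k(v,u)}.$$
Given a function $\phi_{k-1}$ on the vertices, the *score* of a walk $v_0,v_1,\dots$ is
$$\sup_{t\ge0}\Big\{\gamma t+\sum_{j<t}a_k(v_j,v_{j+1})+\phi_{k-1}(v_t)\Big\},\tag{1}$$
where $t$ ranges over the times at which $v_t$ is defined. The parameters $r,n,L$ below are set in Appendix B.

> **Algorithm 1: Race**
>
> 1. Set $\phi_0=0$. For heavy $v$, let $P_1(v,\cdot)$ be uniform.
> 2. For $k=1,\dots,r$:
>    - From each $v$, run $n$ independent walks, cut off after $L$ steps. Let $\hat F_v$ be the empirical distribution function of their scores, and let $\phi_k(v)$ be its smallest median.
>    - For each $v$, independently, let $\hat M_v$ be the larger of two independent draws from $\hat F_v$. For each edge $uv$, set $\hat h_k(v,u)=\mathbb E\,\mathrm{sgn}(a_k(v,u)+\hat M_u-\hat M_v)$.
>    - For heavy $v$, let $P_{k+1}(v,\cdot)$ be the KL projection onto $\mathcal P_v$ of the distribution proportional to $P_k(v,u)e^{\hat h_k(v,u)/32}$.
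> 3. Charge $uv$ to $v$ if $\sum_k\hat h_k(v,u)>0$. Break ties by a fixed order.

Here $\mathrm{sgn}(0)=0$. Both $a_k$ and $\hat h_k$ are antisymmetric, so step 3 defines an orientation.

**Analyzing Race.** A walk from $v$ has a head start of $\gamma$ over the walk from its next vertex. Hence $v$ tends to win the race, with an advantage of order $1/(1+(\phi_k(v)-\phi_{k-1}(v))/\gamma)$. In each round, then, either $v$ wins noticeably or $\phi_k(v)$ grows substantially. The terms $a_k$ symmetrize the walk, so a spectral bound limits the total growth to $O_\epsilon(\log N+r)$. The advantages therefore sum to $\Omega_\epsilon(r^2/(\log N+r))$, and a total of order $\log m$ is enough.

## 4 Extension to arbitrary one-inclusion graphs

Running Race on the whole graph removes the sparsity assumption.

**Theorem 4.1 (Approximating the one-inclusion graph algorithm).** Fix $\epsilon\in(0,1]$. With $\exp(O_\epsilon(\sqrt m\log^{3/2}m))$ weak consistency calls, the following guarantees are achievable for every class, every $X$ and every $y\in W$.

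1. A learner given a bound $\mu\ge\mathrm{opt}(G(W))$ makes at most $(2+\epsilon)\mu$ mistakes.
2. A learner given no such bound makes at most $13\,\mathrm{opt}(G(W))$ mistakes.

The proof is in Appendix D. By Theorem 3.2, approximation ratio $\alpha$ requires $\log q\ge c\sqrt m/\alpha-\log^2m$. So the exponent in Theorem 4.1 is optimal up to a factor $O(\log^{3/2}m)$, even among learners with a strong ERM oracle.

## A Helpful lemmas

**Lemma A.1 (DKW inequality; [Mas90]).** If $\hat F$ is the empirical distribution function of $n$ independent draws from $F$, then $\Pr[\|\hat F-F\|_\infty>\delta]\le2e^{-2n\delta^2}$.

**Lemma A.2 (KL projection; [Csi75]).** Let $\mathcal P$ be a nonempty closed convex set of distributions on a finite set, and let $\tilde p$ have full support. If $p^\star$ minimizes $\mathrm{KL}(\cdot\|\tilde p)$ over $\mathcal P$, then $\mathrm{KL}(p\|p^\star)\le\mathrm{KL}(p\|\tilde p)$ for all $p\in\mathcal P$.

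Each $\mathcal P_v$ contains the uniform distribution. So Lemma A.2 shows that $P_k(v,u)>0$ on every edge, and $a_k$ is well defined.

The next lemma explains why Race takes the better of *two* draws. Doing so makes the expected advantage pay for its own variance.

**Lemma A.3 (One race).** Let $u$ be a random index from a finite set, and let $S$ and $Y_u$ be real random variables. Suppose $S$ stochastically dominates the mixture $\gamma+Y_u$. Let $M,M'$ each be the maximum of two copies of $S$. For each fixed $u$, let $M_u$ be the maximum of two copies of $Y_u$. All copies are independent. Put
$$h(u)=\mathbb E\,\mathrm{sgn}(M_u-M),\qquad\kappa=\Pr[|M-M'|<\gamma].$$
Then $\ln\mathbb E_ue^{h(u)/32}\le-\kappa/64$.

*Proof.* Let $F_u(s)=\Pr[Y_u\le s]$ and $F_u^-(s)=\Pr[Y_u<s]$, and let $\bar F,\bar F^-$ be their averages over $u$. Then
$$h(u)=1-\mathbb E_M[F_u(M)^2+F_u^-(M)^2].$$
Define $\bar h$ by the same formula with $\bar F,\bar F^-$, and let
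$$V=\mathbb E_M[\mathrm{Var}_uF_u(M)+\mathrm{Var}_uF_u^-(M)].$$
Thus $\mathbb E_uh=\bar h-V$.

Domination gives $\bar F(s)\ge\bar F^-(s)\ge\Pr[S<s+\gamma]$. By the symmetry between $M$ and $M'$,
$$-1\le\bar h\le1-2\Pr[M'<M+\gamma]=-\kappa.$$

For $x,x'\in[0,1]$ we have $|x^2-x'^2|\le2|x-x'|$, so Cauchy–Schwarz gives $\mathbb E_u(h-\bar h)^2\le8V$. Hence
$$\mathbb E_uh^2\le2\bar h^2+16V\le-16\,\mathbb E_uh.$$
Finally, $e^x\le1+x+x^2$ on $[-1,1]$, so
$$\ln\mathbb E_ue^{h/32}\le\frac{\mathbb E_uh}{32}+\frac{\mathbb E_uh^2}{32^2}\le\frac{\mathbb E_uh}{64}\le-\frac\kappa{64}.\qquad∎$$

## B Proof of Proposition 3.4

Let $r=\lceil C_\epsilon\sqrt{\ln N\ln m}\,\rceil$ and $B=\frac12\ln N+r\ln(8/\gamma)$. Since $N\ge m$, a sufficiently large constant $C_\epsilon$ ensures
$$\frac{r^2}{2^{14}(r+B/\gamma)}>\ln m+1.\tag2$$
Set $\delta=1/(4r)$, $\zeta=\epsilon2^{-4m}$, and
$$L=\Big\lceil\frac{B+\ln(2/(\gamma\delta))}\gamma\Big\rceil,\qquad n=\Big\lceil\frac2{\delta^2}\ln\frac{2Nr}\zeta\Big\rceil.$$

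### B.1 Oracle complexity

Give each pair of a round and a vertex its own random bits, sampled when first needed and then stored. The *level-$k$ data* of $v$ consist of its neighbor list, $\phi_k(v)$, $P_{k+1}(v,\cdot)$, and $\hat h_j(v,\cdot)$ for $j\le k$.

Level-$0$ data need one neighbor list. Level-$k$ data are computed from the walks starting at $v$ and at its neighbors. They therefore need the level-$(k-1)$ data of at most $(m+1)n(L+1)=m^{O_\epsilon(1)}$ vertices. The level-$r$ data of one endpoint determine an edge's charge, so $m^{O_\epsilon(r)}$ neighbor lists suffice. This proves part 1.

### B.2 Properties of the scores

From now on assume $\lambda\ge(2+\epsilon)\,\mathrm{opt}(G)$. Define the symmetric matrix $K_k$, supported on the edges, by
$$K_k(v,u)=P_k(v,u)e^{a_k(v,u)}=\sqrt{P_k(v,u)P_k(u,v)}.$$

**Lemma B.1.** The operator norm of $K_k$ is at most $e^{-2\gamma}$.

*Proof.* Drop the index $k$. Let $\theta$ be an optimal random orientation, let $\beta=1/(2+\epsilon)$, and let $s=\sqrt{\beta/(1-\beta)}\le1$. Since $P\le1/\lambda$, we have $\sum_uP(v,u)\theta(v,u)\le\beta$ for every $v$.

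For any vector $f$,
$$2K(v,u)|f(v)f(u)|\le s^{-1}P(v,u)f(v)^2+sP(u,v)f(u)^2.$$
Multiply by $\theta(v,u)$ and sum over ordered pairs of neighbors:
$$|f^\top Kf|\le\sum_vf(v)^2\sum_uP(v,u)\big(s+(s^{-1}-s)\theta(v,u)\big)\le2\sqrt{\beta(1-\beta)}\,\|f\|_2^2.$$
Finally, $4\beta(1-\beta)=1-\epsilon^2/(2+\epsilon)^2\le e^{-\epsilon^2/9}=e^{-4\gamma}$. ∎

Condition on the rounds before $k$. Let $S_v$ be the score of a fresh round-$k$ walk from $v$ that is *not* cut off, and let $F_v$ be its distribution function.

**Lemma B.2.** With probability at least $1-\zeta$, the following hold for all $k$ and $v$:

- (a) $\|\hat F_v-F_v\|_\infty\le\delta$;
- (b) $\Pr[S_v\le\phi_k(v)]\ge1/4$;
- (c) $0\le\phi_{k-1}(v)\le\phi_k(v)\le B$.

*Proof.* The term $t=0$ in (1) shows that $\phi_k\ge\phi_{k-1}\ge0$. We prove by induction that $\|e^{\phi_k}\|_2\le\sqrt N(8/\gamma)^k\le e^B$, which gives (c). This holds for $k=0$. Assume it for $k-1$.

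Let $Z_t$ be the exponential of the expression inside the braces in (1), or $0$ if the walk has stopped. Summing over paths gives
$$\mathbb EZ_t=e^{\gamma t}(K_k^te^{\phi_{k-1}})(v)\le e^{B-\gamma t}.\tag3$$
In particular, $S_v$ is finite almost surely.

Cutting off the walk changes its score only if $Z_t\ge1$ for some $t>L$. By (3), this has probability at most $e^{B-\gamma L}/\gamma\le\delta/2$. Lemma A.1 now gives (a) for all $v$, except with probability $\zeta/r$.

Since $\delta\le1/4$, property (a) implies both (b) and $\Pr[S_v\ge\phi_k(v)]\ge1/4$. By Markov's inequality,
$$e^{\phi_k(v)}\le4\,\mathbb Ee^{S_v}\le4\sum_{t\ge0}e^{\gamma t}(K_k^te^{\phi_{k-1}})(v).$$
Taking norms and using Lemma B.1,
$$\|e^{\phi_k}\|_2\le\frac4{1-e^{-\gamma}}\|e^{\phi_{k-1}}\|_2\le\frac8\gamma\|e^{\phi_{k-1}}\|_2.$$
A union bound over the rounds completes the proof. ∎

### B.3 Bounding the out-degree

Work on the event of Lemma B.2. Light vertices have degree less than $\lambda$, so fix a heavy vertex $v$.

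By the Markov property, $S_v$ has the law of
$$\max\{\phi_{k-1}(v),\ \gamma+a_k(v,u)+S_u\},\qquad u\sim P_k(v,\cdot).$$
So Lemma A.3 applies with $S=S_v$ and $Y_u=a_k(v,u)+S_u$. Write $h_k$ and $\kappa_k$ for the resulting quantities.

By (a), the distribution function of a maximum of two draws changes by at most $2\delta$ when a true law is replaced by its empirical version. Doing this at both endpoints gives $|\hat h_k(v,u)-h_k(u)|\le8\delta$. Therefore
$$\ln\mathbb E_{u\sim P_k(v,\cdot)}e^{\hat h_k(v,u)/32}\le\frac\delta4-\frac{\kappa_k}{64}.\tag4$$

Let $d_k=\phi_k(v)-\phi_{k-1}(v)$. By (b), the maximum of two copies of $S_v$ lies in $[\phi_{k-1}(v),\phi_k(v)]$ with probability at least $1/16$. This interval is covered by at most $1+d_k/\gamma$ disjoint half-open intervals of length $\gamma$. Cauchy–Schwarz gives $\kappa_k\ge1/(256(1+d_k/\gamma))$. Since $\sum_kd_k\le B$, a second application gives
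$$\sum_{k=1}^r\kappa_k\ge\frac{r^2}{256(r+B/\gamma)}.\tag5$$

Suppose at least $\lambda$ edges are charged to $v$. Let $p\in\mathcal P_v$ be uniform on their other endpoints. By Lemma A.2 and (4),
$$\mathrm{KL}(p\|P_{k+1}(v,\cdot))\le\mathrm{KL}(p\|P_k(v,\cdot))-\frac{\mathbb E_{u\sim p}\hat h_k(v,u)}{32}+\frac\delta4-\frac{\kappa_k}{64}.$$
The initial divergence is at most $\ln m$. Summing over $k$ and using (5) and (2),
$$\frac1{32}\mathbb E_{u\sim p}\sum_k\hat h_k(v,u)\le\ln m+\frac1{16}-\frac1{64}\sum_k\kappa_k<0.$$
But $\sum_k\hat h_k(v,u)\ge0$ for every edge charged to $v$. This contradiction proves part 2. ∎

## C Proof of Theorem 3.1

We may assume $\nu\le m$. Put $b=3\nu$ and $\pi=R/m$. All runs of Race below use $\epsilon=1$, $\lambda=b$ and $N=\min\{2^m,2m^R\}$.

### C.1 Marking edges around a center

Fix $z\in\{0,1\}^m$. Call a vertex of $W$ *outer* if its Hamming distance from $z$ is $R$, and *inner* if it is $R-1$. Let $G^z$ be the subgraph of $G(W)$ induced by these vertices. We mark its edges in two stages.

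1. Run Race on $G^z$, and mark every edge charged to its inner endpoint. If the run succeeds, each outer vertex has fewer than $b$ unmarked edges. List their inner endpoints in coordinate order.
2. For each $1\le i<j\le b$, form a graph $F_{ij}$ on the inner vertices. Each outer vertex $v$ whose list has at least $j$ entries contributes an edge between entries $i$ and $j$. Run Race on $F_{ij}$. If the edge contributed by $v$ is charged to $u$, mark $uv$.

Two inner vertices have at most one common outer neighbor. So $F_{ij}$ is simple, has maximum degree at most $m$, and its subdivision is a subgraph of $G(W)$. By sparsity, Proposition 3.4 applies to every run. There are at most $5m^22^m$ runs over all centers, so all of them succeed with probability at least $1-2^{-m}$. On this event, for every $z$:

- each inner vertex has at most $b(1+\binom b2)\le b^3$ marked edges;
- each outer vertex has at most one unmarked edge in $G^z$, since stage 2 marks one of every two edges left by stage 1.

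### C.2 Voting over centers

Write each edge of $G(W)$ as $uv$, with $u$ of even and $v$ of odd Hamming weight. Let $w(u,v)$ be the fraction of centers $z$ at distance $R$ from $v$ for which $uv$ is a marked edge of $G^z$. Put
$$\ell=\lceil\pi^{-1/2}\rceil\ge2,\qquad\tau=\pi^{3/2}/16.$$

**Lemma C.1.** Each even $u$ satisfies $\sum_vw(u,v)\le2b^3\pi$. Each odd $v$ has fewer than $\ell$ neighbors $u$ with $w(u,v)<\tau$.

*Proof.* The vertex $u$ is inner for $\binom m{R-1}$ centers, and has at most $b^3$ marked edges for each. Thus
$$\sum_vw(u,v)\le b^3\binom m{R-1}\Big/\binom mR=\frac{b^3R}{m-R+1}\le2b^3\pi.$$

Now fix a set $U$ of $\ell$ neighbors of $v$, and draw $z$ uniformly at distance $R$ from $v$. Let $Z$ be the number of inner vertices in $U$. This is the size of the intersection of a fixed $\ell$-set of coordinates with a random $R$-set. At least $(Z-1)_+\ge\binom Z2-\binom Z3$ edges from $v$ to $U$ are marked. Hence
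$$\sum_{u\in U}w(u,v)\ge\binom\ell2\frac{R(R-1)}{m(m-1)}\Big(1-\frac{(\ell-2)(R-2)}{3(m-2)}\Big)\ge\frac{\ell^2}4\cdot\frac{\pi^2}2\cdot\frac12\ge\ell\tau.$$
Here we used $(R-2)/(m-2)\le\pi$ and $\ell\pi\le2\sqrt\pi\le\sqrt2$. So some $u\in U$ has $w(u,v)\ge\tau$. ∎

The learner estimates $w(u,v)$ from $O(m/\tau^2)$ random centers. By Hoeffding's inequality, the estimates for all edges are within $\tau/4$, except with probability $2^{-m}$. It charges $uv$ to $u$ if the estimate is at least $\tau/2$, and to $v$ otherwise.

An edge charged to $u$ has $w(u,v)\ge\tau/4$, so $u$ has out-degree at most $8b^3\pi/\tau=128b^3\pi^{-1/2}$. An edge charged to $v$ has $w(u,v)<\tau$, so $v$ has out-degree less than $\ell$. The failure events add at most $2m2^{-m}\le1$ expected mistakes. The total is $O(\nu^3\sqrt{m/R})$.

### C.3 Oracle complexity

By Proposition 3.4, one stage-1 mark costs $\exp(O(\sqrt R\log^2m))$ calls. A neighbor list in $F_{ij}$ needs $O(m^2)$ stage-1 marks. A stage-2 charge needs $\exp(O(\sqrt R\log^2m))$ such lists. The remaining factors are polynomial in $m$, which gives the stated bound.

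For $R=2$, only centers adjacent to $u$ contribute to $w(u,v)$, and their graphs $G^z$ lie within distance $3$ of $u$. The learner reads this ball with $O(m^3)$ calls. It replaces each run of Race by the lexicographically first orientation with all out-degrees below $b$, which exists by Proposition 3.4. It then computes $w(u,v)$ exactly. ∎

## D Proof of Theorem 4.1

If $G(W)$ has no edges, the learner makes no mistakes. So assume $\mathrm{opt}\ge1/2$. A neighbor list costs $m$ calls, and we take $N=2^m$.

For part 1, run Race with accuracy $\epsilon/2$ and $\lambda=(2+\epsilon/2)\mu$. The expected out-degree is at most $\lambda+m\epsilon2^{-4m}\le(2+\epsilon)\mu$.

For part 2, run Race with accuracy $1$ for $\lambda=1,2,4,\dots$, up to the first power of two above $m$. Let $\lambda(v)$ be the least of these values such that, in every run with $\lambda\ge\lambda(v)$, the out-degree of $v$ is below $\lambda$. Charge $uv$ as in the run with parameter $\max\{\lambda(u),\lambda(v)\}$. This multiplies the number of calls by $O(m\log m)$.

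Let $\lambda^\star<6\,\mathrm{opt}$ be the least power of two that is at least $3\,\mathrm{opt}$. If all runs with $\lambda\ge\lambda^\star$ succeed, then every $\lambda(v)$ is at most $\lambda^\star$. The out-degree of $v$ is then at most the sum of the powers of two in $[\lambda(v),\lambda^\star]$, which is less than $12\,\mathrm{opt}$. Failures add at most $m(\log_2m+2)2^{-4m}\le\mathrm{opt}$. ∎

## E Lower bounds

### E.1 Searching a pruned tree

Fix $D\ge4$ and $p=1/(2D)$, and consider a rooted forest of depth at most $D$. Give each edge $e$ independent bits $\xi_{e,1},\dots,\xi_{e,D}$, each equal to $1$ with probability $p$. Let $e_j(v)$ be the $j$th edge on the path from $v$ up to its root.

Roots are *alive*. Any other vertex $v$ is alive if its parent is alive and $\xi_{e_j(v),j}=0$ for all $j\le\mathrm{depth}(v)$. Thus $\xi_{e,j}=1$ kills everything below $e$ that is at least $j$ steps from the top of $e$.

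**Lemma E.1.** Suppose an algorithm knows the forest and adaptively asks whether each of at most $Q$ vertices is alive. The probability that it asks about an alive vertex of depth $D$ is at most $2QD^{3/2}e^{-\sqrt D/2}$.

*Proof.* Answer each question by descending from the root, *visiting* vertices until the target or a dead vertex is reached. A visit to $v$ reads $\xi_{e_1(v),1},\xi_{e_2(v),2},\dots$ in this order and stops at the first $1$. There are at most $QD$ visits, and each visited vertex has an alive parent.

Let $\mathcal R_j$ be the set of edges $e$ for which $\xi_{e,j}$ is ever read, with $\mathcal R_{D+1}=\emptyset$. Let $\mathcal L_j\subseteq\mathcal R_j$ contain those for which this bit is $1$. Put $\alpha_j=\mathbb E|\mathcal R_j|$. Whether a bit is ever read does not depend on its value, so $\mathbb E|\mathcal L_j|=p\alpha_j$.

If a visit reads $\xi_{e,j+1}$, then the earlier visit to the parent read $\xi_{e,j}$. So $\mathcal R_{j+1}\subseteq\mathcal R_j$. We claim that
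$$|\mathcal R_j\setminus\mathcal R_{j+1}|\ge\sum_{k\ge j}|\mathcal L_k|.\tag6$$

Take $k\ge j$ and $e\in\mathcal L_k$. Choose a vertex $v$ whose visit read $\xi_{e,k}$, and map $(e,k)$ to $f=e_j(v)\in\mathcal R_j$. Any $v'$ with $e_j(v')=f$ has $e_k(v')=e$, and so is dead. No child of such a $v'$ is ever visited, and therefore $f\notin\mathcal R_{j+1}$.

The edge $f$ determines $e_i(v)$ for all $i\ge j$, and $k$ is the least $i\ge j$ with $\xi_{e_i(v),i}=1$. So the map is injective, which proves (6).

Let $A_j=\sum_{k\ge j}\alpha_k$ and $\Psi_j=\alpha_j+\sqrt p\,A_j$. By (6), $\alpha_j-\alpha_{j+1}\ge pA_j$. Hence
$$\Psi_j-\Psi_{j+1}\ge pA_j+\sqrt p\,\alpha_j=\sqrt p\,\Psi_j.$$
Also $pA_1\le\alpha_1\le QD$, so $\Psi_1\le QD(1+\sqrt{2D})\le2QD^{3/2}$.

Asking about an alive vertex of depth $D$ makes $\mathcal R_D$ nonempty. This has probability at most
$$\alpha_D\le\Psi_D\le(1-\sqrt p)^{D-1}\Psi_1\le2QD^{3/2}e^{-\sqrt D/2}.\qquad∎$$

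### E.2 A host graph in the hypercube

Let $t=\lceil\log_2(80m^2)\rceil$, and take $m$ large enough that $t\le m$.

**Lemma E.2.** For every $D\ge4$ there are an independent set $\mathcal C$ of $G_m$ and a subgraph $\Gamma$ of $G_m$ such that:

1. $\mathcal C$ meets every $t$-dimensional subcube;
2. no endpoint of an edge of $\Gamma$ lies in $\mathcal C$ or is adjacent in $G_m$ to a vertex of $\mathcal C$;
3. every cycle of $G_m$ of length at most $2D+2$ has at least two edges outside $\Gamma$;
4. $\Gamma$ has at least $\frac{2^m}{16}\sqrt{m/(D+1)}$ edges.

*Proof.* Put each even-weight vertex in $\mathcal C$ independently with probability $1/(20m)$. Property 1 fails with probability at most
$$3^m\exp(-2^{t-1}/(20m))\le3^me^{-2m}<1/2.$$
By Markov's inequality, $|\mathcal C|\le2^m/(20m)$ with probability at least $1/2$. Fix a set with both properties. Together with its neighbors it contains at most a tenth of the vertices, and these touch at most a fifth of the edges.

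Select each edge of $G_m$ independently with probability $\rho=1/(4\sqrt{(D+1)m})$. The expected number selected is $J=2^{m-1}m\rho$. Call a cycle of length at most $2D+2$ *bad* if at most one of its edges is unselected.

A closed walk of length $2k$ uses each direction an even number of times. Pairing its steps shows that at most $(2k-1)!!\,m^k\le(km)^k$ such walks start at any vertex. So $G_m$ has at most $2^m(km)^k/(4k)$ cycles of length $2k$, and each is bad with probability at most $2k\rho^{2k-1}$. The expected number of bad cycles is therefore at most
$$J\sum_{k=2}^{D+1}k(km\rho^2)^{k-1}\le J\sum_{k\ge2}k\,16^{1-k}<0.14J.$$

Delete two selected edges from each bad cycle, and delete all edges violating property 2. In expectation at least $(1-0.28-0.2)J\ge J/2$ edges remain. Some outcome therefore satisfies property 4. ∎

### E.3 Simulating the ERM oracle

Given a labeled sample on the domain $[m]$, let $z_i$ be the majority label at point $i$, with ties going to $0$. Let $\omega_i\ge0$ be the difference between the majority and minority counts. Up to an additive constant, a concept $h$ makes $\sum_{i:h_i\ne z_i}\omega_i$ errors.

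**Lemma E.3.** If $\mathcal H\supseteq\mathcal C$, then some empirical risk minimizer in $\mathcal H$ lies within Hamming distance $t$ of $z$.

*Proof.* By property 1, some member of $\mathcal C$ agrees with $z$ outside the $t$ coordinates of smallest weight. Every concept at distance more than $t$ from $z$ makes at least as many errors as this member. ∎

We use the oracle that returns the lexicographically first minimizer within distance $t$ of $z$. For any class $T\cup\mathcal C$, a call to this oracle is simulated by at most $(m+1)^t$ membership queries to $T$.

### E.4 Proof of Theorem 3.2

**The case $\mu=1$.** Let $Q=q(m+1)^t$, and let $D\ge4$ be the least integer for which the bound in Lemma E.1 is at most $1/2$. Then $\sqrt D=O(\log q+\log^2m)$. Take $\mathcal C$ and $\Gamma$ from Lemma E.2, and give each edge of $\Gamma$ random bits as in Section E.1.

Let $o$ be a non-isolated vertex of $\Gamma$. By property 3, its ball of radius $D$ in $\Gamma$ is a tree, which we root at $o$. Let $T_o$ be the set of alive vertices of this tree. The instance associated with $o$ has class $\mathcal H_o=T_o\cup\mathcal C$ and true labeling $o$.

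The set $T_o$ induces a tree in $G_m$, since an extra edge would close a cycle contradicting property 3. The vertices of $\mathcal C$ are isolated in $G(\mathcal H_o)$, by independence and property 2. So $G(\mathcal H_o)$ is a forest.

Fix an edge $e=oo'$ of $\Gamma$. When the hidden coordinate is the direction of $e$, the learner has the same input in the instances for $o$ and $o'$. We compare these two executions, using the same random bits for the learner.

By property 3, the vertices within $\Gamma$-distance $D$ of $\{o,o'\}$ form a tree in $\Gamma$. Removing $e$ leaves a forest rooted at $o$ and $o'$. Let $T_e$ be its set of alive vertices of depth at most $D-1$.

Let $\mathcal E$ be the event that all bits of $e$ are $0$. It has probability $(1-p)^D\ge1/2$ and is independent of the bits in this forest. On $\mathcal E$, both $T_o$ and $T_{o'}$ contain $T_e$, and each differs from $T_e$ only in alive vertices of depth $D$.

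Run the learner with the class $T_e\cup\mathcal C$, simulating its oracle by at most $Q$ membership queries. By Lemma E.1, with probability at least $1/2$ none of these queries is an alive vertex of depth $D$. If this happens and $\mathcal E$ holds, the executions with $\mathcal H_o$ and $\mathcal H_{o'}$ both coincide with this one. They then give the same prediction, which is wrong for one of $o$ and $o'$.

So the two error probabilities associated with $e$ sum to at least $1/4$. Sum over the edges of $\Gamma$ and choose $o$ uniformly among its non-isolated vertices. The expected number of mistakes is at least
$$\frac{|E(\Gamma)|}{4\cdot2^m}\ge\frac1{64}\sqrt{\frac m{D+1}}=\Omega\Big(\frac{\sqrt m}{\log q+\log^2m}\Big).\tag7$$
Some fixed instance attains this bound. The distribution over instances depends only on $m$ and $q$.

**General $\mu$.** Take $\mu$ disjoint blocks of $\lfloor m/\mu\rfloor$ coordinates, and fix all remaining labels to $0$. Draw an independent instance as above on each block, and let $\mathcal H$ be the product of these classes. Its one-inclusion graph is a Cartesian product of $\mu$ forests, so $\mathrm{opt}\le\mu$.

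Empirical risk is a sum over blocks, so applying the oracle above to each block gives a valid ERM oracle. Conditioning on all blocks but one turns the learner into a $q$-query learner for the remaining block. Applying (7) to each block and summing gives
$$\Omega\Big(\frac{\mu\sqrt{\lfloor m/\mu\rfloor}}{\log q+\log^2m}\Big)=\Omega\Big(\frac{\sqrt{\mu m}}{\log q+\log^2m}\Big)$$
expected mistakes, and again some fixed instance attains this. ∎

**Remark.** Suppose the learner only asks whether complete labelings are realizable, and $q\ge2$. Then in the case $\mu=1$ we may omit $\mathcal C$ from the class and take $Q=q$. This gives $\Omega(\sqrt m/\log q)$ mistakes. The class $T_o$ lies in a Hamming ball of radius $D$, so its VC dimension is at most $D=O(\log^2q)$.
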